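# A Short Regret Analysis of Combinatorial Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Liu, Dai, Wang, Hajiesmaili and Lui on combinatorial logistic bandits states that their algorithm VA-CLogUCB has leading regret $\tilde O(d\sqrt T)$, free of the nonlinearity $\kappa$ and the action size $K$. We give a short, self-contained proof for the same algorithm and tuning, with the same dependence on the parameter norm. The main observation is that once a feature vector has small variance-agnostic uncertainty, every later estimate gets its variance right up to a factor $e$. This replaces the worst-case parameters and the bonus-vanishing argument of the original proof. We also derive the required concentration inequality directly from one likelihood mixture. Our bound holds for every $K$. It contains a lower-order term $\tilde O(Kd)$, which is absorbed under the restriction on $K$ that the original proof needs, and we show that a term linear in $K$ is unavoidable in general. Finally, the same argument shows that the nonconvex projection of VA-CLogUCB can be deleted, even for time-varying features.

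## 1 Introduction

In a combinatorial multi-armed bandit, each action triggers several base arms, and the learner observes the outcomes of those arms. When arms are numerous, their means are modeled through $d$-dimensional features [9, 12]. For binary outcomes the natural model is logistic. Its difficulty is that the inverse slope $\kappa$ of the sigmoid can be exponentially large in the norm of the unknown parameter [2, 3].

Liu et al. [1] joined these two settings in the combinatorial logistic bandit (CLogB). Their main theorem [1, Theorem 3] concerns rewards with triggering probability and variance modulated (TPVM) smoothness. It bounds the regret of the algorithm VA-CLogUCB by
$$O\big(B_vd\sqrt T\log(KT)+B_1\kappa d^2\log^2(KT)\big).$$
A companion result [1, Theorem 2] has $B_1\sqrt K$ in place of $B_v$ and needs only 1-norm triggering probability modulated (TPM) smoothness.

The obstacle is that the exploration bonus uses the Hessian at the current estimate. Each new estimate reweights all past observations, so these Hessians need not increase with time. Following [2], the proof in [1] uses a region with one constraint per observation, and attaches a worst-case parameter to each observation. This paper addresses the following question:

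*Does the regret bound follow from the accuracy of the estimates alone?*

### 1.1 Our Contributions

The answer is yes. Table 1 lists the results.

**Table 1.** Regret bounds, omitting logarithms and polynomial factors in the parameter norm $L$. Features may vary with time in every row.

| Result | Algorithm | Condition | Regret |
|---|---|---|---|
| Theorem 1 | VA-CLogUCB | TPVM | $B_vd\sqrt T+B_1\kappa d^2+B_1Kd$ |
| Theorem 1 | VA-CLogUCB | 1-norm TPM | $B_1d\sqrt{KT}+B_1\kappa d^2+B_1Kd$ |
| Theorem 2(i) | VA-CLogUCB, no projection | either | as above |
| Theorem 2(ii) | CLogUCB | 1-norm TPM | $B_1d\sqrt{\kappa KT}+B_1Kd$ |

First, we prove both bounds for VA-CLogUCB with four short lemmas. We call an observation *settled* if its variance-agnostic uncertainty is small when it arrives. From then on, its weight in every estimated Hessian is within a factor $e$ of its true variance. We drop the unsettled observations from the Hessian and charge each of them the trivial error 1. No result from the bandit literature is used without proof.

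Second, we identify the range of $K$ for which the stated bounds can be expected. The potential lemma of [1] (Lemma 13 there) requires the initial regularizer, which is of order $d\log(KT)$, to be at least $K$. The theorems of [1] omit this hypothesis. Under it, and in a much larger range, our term $B_1Kd$ is absorbed and we obtain exactly the stated bounds. With no restriction on $K$ those bounds are false (Proposition 1).

Third, we show that the unconstrained maximum likelihood estimator (MLE) can replace the projected one. This gives a $\kappa$-free leading term for time-varying features without nonconvex optimization, a goal left open in the conclusion of [1].

Related work, and the sources of the ideas we use, are discussed in Appendix A.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The Euclidean norm is $\|x\|$, the semidefinite order is $\preceq$, and dots denote derivatives.

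## 2 Problem Setting

### 2.1 Combinatorial Logistic Bandit Model

**Base arms.** There are $m$ arms and an unknown parameter $\theta^*$ in a known compact set $\Theta\subset\mathbb R^d$. In round $t$ the learner sees features $x_{t,i}\in\mathbb R^d$ for $i\in[m]$. The history $\mathcal H_t$ consists of these features and everything observed earlier. Given $\mathcal H_t$, the outcome $X_{t,i}\in\{0,1\}$ has mean and variance
$$\mu_{t,i}=\ell(x_{t,i}^\top\theta^*),\qquad v_{t,i}=\mu_{t,i}(1-\mu_{t,i})=\dot\ell(x_{t,i}^\top\theta^*),\qquad\text{where }\ell(z)=\frac1{1+e^{-z}}.$$

**Actions and feedback.** The learner plays $S_t\in\mathcal S$ and observes the outcomes of a random set $\tau_t\subseteq[m]$. Under action $S$ and mean vector $\mu$, arm $i$ is triggered with probability $p_i^{\mu,S}$. For each action and each feasible mean vector, at most $K$ of these probabilities are positive. We abbreviate $\sum_{s<t}\sum_{i\in\tau_s}$ by $\sum_{<t}$.

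**Oracle and regret.** The expected reward $r(S;\mu)\ge0$ is a known function. For some $\alpha\in(0,1]$, an oracle maps any $\mu\in[0,1]^m$ to an action with reward at least $\alpha\max_Sr(S;\mu)$. With $S_t^*$ optimal for $\mu_t$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\alpha\, r(S_t^*;\mu_t)-r(S_t;\mu_t).$$

### 2.2 Key Assumptions and Conditions

**Assumption 1 (Boundedness).** We have $\|\theta\|\le L$ for all $\theta\in\Theta$, and $\|x_{t,i}\|\le1$.

**Assumption 2 (Nonlinearity).** We have $v_{t,i}\ge1/\kappa$ for a known $\kappa$.

**Assumption 3 (Sequential feedback).** Given $\mathcal H_t$ and $S_t$, the arms of $\tau_t$ can be listed one at a time so that the following holds. Conditionally on the arms and outcomes listed so far, and on the next arm being $i$, its outcome is Bernoulli$(\mu_{t,i})$.

**Remark 1.** Assumption 3 is the martingale property used in [1, Appendix D.1], where arms are listed by index. We allow any adaptive order. The model section of [1] states only that triggering does not bias an individual outcome, which is not enough. For example, two actions that each consist of $K$ copies of one coin form a two-armed bandit with rewards scaled by $K$, whose minimax regret is $\Omega(K\sqrt T)$ [16, Chapter 15].

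**Condition 1 (Monotonicity).** If $\mu\le\mu'$ coordinatewise, then $r(S;\mu)\le r(S;\mu')$.

**Condition 2 (1-norm TPM smoothness [10]).** For all $S$ and $\mu,\mu'\in[0,1]^m$,
$$|r(S;\mu')-r(S;\mu)|\le B_1\sum_ip_i^{\mu,S}|\mu_i'-\mu_i|.$$

**Condition 3 (TPVM smoothness [11]).** There is an exponent $q\ge1$ such that, for all $S$, $\mu\in(0,1)^m$ and $\zeta,\eta\in[-1,1]^m$ with $\mu'=\mu+\zeta+\eta\in[0,1]^m$,
$$|r(S;\mu')-r(S;\mu)|\le B_v\sqrt{\sum_i(p_i^{\mu,S})^q\frac{\zeta_i^2}{\mu_i(1-\mu_i)}}+B_1\sum_ip_i^{\mu,S}|\eta_i|.\tag{1}$$

In [1] the exponent is called $\lambda$, and $\mu'$ lies in the open cube. We include the boundary, as continuity of $r$ permits, because confidence bounds can reach 1. Taking $\zeta=0$ in (1) gives the inequality of Condition 2.

## 3 VA-CLogUCB and Its Regret Analysis under TPM and TPVM Smoothness

### 3.1 Maximum Likelihood Estimation

We keep the tuning of [1]:
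$$\delta=\frac1T,\qquad\lambda_t=d\log\frac{4(1+tK)}\delta,\qquad\gamma_t=\Big(L+\frac32\Big)\sqrt{\lambda_t},\qquad\sigma_t=c\sqrt{\lambda_t},$$
where $c=(2L+1)(2L+3)$. The negative log-likelihood and its regularized version are
$$F_t(\theta)=\sum_{<t}\Big[\log\big(1+e^{x_{s,i}^\top\theta}\big)-X_{s,i}\,x_{s,i}^\top\theta\Big],\qquad\mathcal L_t(\theta)=F_t(\theta)+\frac{\lambda_t}2\|\theta\|^2.$$
The MLE $\hat\theta_t$ minimizes $\mathcal L_t$ over $\mathbb R^d$. The Hessian of $\mathcal L_t$ and the covariance matrix are
$$H_t(\theta)=\lambda_tI+\sum_{<t}\dot\ell(x_{s,i}^\top\theta)\,x_{s,i}x_{s,i}^\top,\qquad V_t=\kappa\lambda_tI+\sum_{<t}x_{s,i}x_{s,i}^\top.$$
We measure the fit of a parameter by $\nu_t(\theta)=\|\nabla\mathcal L_t(\theta)\|_{H_t(\theta)^{-1}}$. In the notation of [1], this is $\|g_t(\theta)-g_t(\hat\theta_t)\|_{H_t(\theta)^{-1}}$.

**Lemma 1 (Concentration).** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t\ge1$ and $\xi\in\mathbb R^d$,*
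$$F_t(\theta^*)-F_t(\theta^*+\xi)\le\lambda_t+\|\xi\|-\tfrac43,\tag{2}$$
$$\nu_t(\theta^*)\le\gamma_t.\tag{3}$$

The proof is in Appendix C.1.

### 3.2 Confidence Region and Exploration Bonus

Let $\mathcal A_s=\{\theta\in\Theta:\nu_s(\theta)\le\gamma_s\}$. The bonus-vanishing region of [1] is
$$\mathcal Q_t=\Big\{\theta\in\Theta:\ |x_{s,i}^\top\theta|\le\sup_{\theta'\in\mathcal A_s}|x_{s,i}^\top\theta'|\ \text{ for all }s<t,\ i\in\tau_s\Big\}.$$
We use only one fact about it: on $\mathcal E$, inequality (3) gives $\theta^*\in\mathcal Q_t\subseteq\Theta$.

**Algorithm 1 (VA-CLogUCB [1]).** In each round $t\in[T]$:

1. Compute $\theta_t\in\arg\min_{\theta\in\mathcal Q_t}\nu_t(\theta)$. If $\mathcal Q_t$ is empty, take any $\theta_t\in\Theta$.
2. For each arm, set $\bar\mu_{t,i}=\min\{1,\ \ell(x_{t,i}^\top\theta_t)+\rho_{t,i}\}$, where
$$\rho_{t,i}=\sigma_t\,\dot\ell(x_{t,i}^\top\theta_t)\,\|x_{t,i}\|_{H_t(\theta_t)^{-1}}+\tfrac18\kappa\sigma_t^2\|x_{t,i}\|^2_{V_t^{-1}}.$$
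3. Play $S_t=\mathrm{ORACLE}(\bar\mu_t)$ and observe the triggered outcomes.

The clipping at 1 is implicit in [1], since the oracle accepts only inputs in $[0,1]^m$.

We measure the error of a parameter by
$$N_t(\theta)=\max\big\{\|\theta-\theta^*\|_{H_t(\theta)},\ \|\theta-\theta^*\|_{H_t(\theta^*)}\big\}.$$

**Lemma 2 (Confidence region).** *For every $\theta\in\mathbb R^d$,*
$$N_t(\theta)\le(1+\|\theta-\theta^*\|)\big(\nu_t(\theta)+\nu_t(\theta^*)\big).$$
*On $\mathcal E$, Algorithm 1 therefore satisfies $N_t(\theta_t)\le\sigma_t$ for all $t$.*

The next definitions are used only in the analysis. Call the pair $(t,i)$ **settled** if
$$\kappa\sigma_T^2\|x_{t,i}\|^2_{V_t^{-1}}\le1.$$
Put $w_{t,i}=v_{t,i}$ for settled pairs and $w_{t,i}=0$ otherwise. Define the true Hessian of the settled observations, and a capped width:
$$W_t=\lambda_tI+\sum_{<t}w_{s,i}\,x_{s,i}x_{s,i}^\top,\qquad u_{t,i}=\min\Big\{\frac1K,\ w_{t,i}\|x_{t,i}\|^2_{W_t^{-1}}+\|x_{t,i}\|^2_{V_t^{-1}}\Big\}.$$
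Both are $\mathcal H_t$-measurable, and neither involves an estimate of $\theta^*$.

**Lemma 3 (Exploration bonus).** *Let $t\le T$, and let Step 2 use any $\theta_t\in\mathbb R^d$ with $N_t(\theta_t)\le\sigma_t$. Then for every arm $i$,*
$$0\le\bar\mu_{t,i}-\mu_{t,i}\le9\sigma_T\sqrt{v_{t,i}u_{t,i}}+(\kappa\sigma_T^2+K)\,u_{t,i}.$$

**Lemma 4 (Total width).** *On every trajectory, $\sum_{t=1}^T\sum_{i\in\tau_t}u_{t,i}\le4\lambda_T$.*

These lemmas are proved in Appendices C.2–C.4.

### 3.3 Regret Bound

**Theorem 1.** *Under Assumptions 1–3 and Conditions 1 and 3, VA-CLogUCB satisfies*
$$\mathrm{Reg}(T)\le18c\,B_v\lambda_T\sqrt T+4c^2B_1\kappa\lambda_T^2+5B_1K\lambda_T.\tag{4}$$
*If Condition 2 replaces Condition 3, then (4) holds with $B_v=B_1\sqrt K/2$.*

**Discussion.** Since $\lambda_T=O(d\log(KT))$, the first two terms of (4) are the bounds of [1, Theorems 2 and 3]. Their factors $c$ and $c^2$ agree, up to absolute constants, with those in [1, Appendix E.2]. The third term is absorbed by the first two in each of the following cases.

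- $K\le\kappa\lambda_T$. This includes the hypothesis $K\le\lambda_1$ that the original proof needs.
- Condition 2 holds and $T\ge K$, as assumed in Table 1 of [1].
- Condition 3 holds and $T\ge(B_1K/B_v)^2$.

*Proof idea.* The two terms of Lemma 3 serve as $\zeta$ and $\eta$ in (1). The variances cancel, so the regret of a round depends only on $\sum_ip_i^{\mu_t,S_t}u_{t,i}$. Lemma 4 bounds the expected sum of these quantities. The full proof is in Appendix D.1.

The third term of (4) cannot simply be deleted, as we show in Appendix E.

**Proposition 1.** *For all $T\ge K\ge1$ there is a problem with $d=L=B_v=B_1=q=\alpha=1$, $\kappa=6$ and $m=2K$ that satisfies all the assumptions and conditions above, and on which every algorithm has regret at least $K/18$ for some $\theta^*\in\Theta$.*

For $T=\lceil K^{3/2}\rceil$, the bound stated in [1, Theorem 3] would be $O(K^{3/4}\log K)$ on this problem. That statement therefore needs a restriction on $K$ even when $T\gg m$.

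**Comparison with the original proof.** We know of no proof of these bounds other than the one in [1]. The differences are as follows.

| Step | Proof in [1] | This proof |
|---|---|---|
| Concentration | Imports a self-normalized Bernstein theorem [3] | One integral and a scalar moment bound |
| Lower bound on the Hessian | Constraints of $\mathcal Q_t$ and one worst-case parameter per observation | Drops unsettled observations |
| Estimated variance in the bonus | A further Taylor argument between two points of $\mathcal A_t$ | The same inequality as for the Hessian |
| TPM and TPVM | Two regret calculations | One |

## 4 Removing the Nonconvex Projection

Lemma 3 applies to any accurate estimate, and the MLE itself is accurate enough.

**Lemma 5 (Unconstrained MLE).** *On $\mathcal E$, we have $N_t(\hat\theta_t)\le(L+\frac52)\gamma_t$ for all $t$.*

This lemma also covers the variance-agnostic algorithm CLogUCB of [1]. That algorithm uses $\theta_t=\hat\theta_t$ and the bonus $\beta_t\|x_{t,i}\|_{V_t^{-1}}$, where $\beta_t=(L^2+4L+\frac{19}4)\sqrt{\kappa\lambda_t}$.

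**Theorem 2.**

*(i) If $L\ge1/6$, then Theorem 1 remains true when Step 1 of Algorithm 1 is replaced by $\theta_t=\hat\theta_t$.*

*(ii) Under Assumptions 1–3 and Conditions 1 and 2, CLogUCB satisfies*
$$\mathrm{Reg}(T)\le4B_1\beta_T\sqrt{KT\lambda_T}+5B_1K\lambda_T.$$

**Discussion.** Since $L$ is only an upper bound, one may always take $L\ge1/6$. The estimator in (i) needs one strongly convex minimization per round and no burn-in. Liu et al. ran this variant in their content delivery experiment, without a guarantee. Their efficient algorithm with a guarantee, EVA-CLogUCB, requires fixed features and has the larger lower-order term $\tilde O(B_1\kappa Kd^2)$. For $K\le\kappa T$, part (ii) gives the bound $O(B_1d\sqrt{\kappa KT}\log(KT))$ of [1, Theorem 1].

*Proof idea.* Inequality (2) and strong convexity bound $\|\hat\theta_t-\theta^*\|$, and Lemma 2 then bounds $N_t(\hat\theta_t)$. The full proofs are in Appendix D.2.

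## 5 Conclusion

The regret guarantee of VA-CLogUCB follows from the accuracy of its estimates, because settled observations keep nearly their true weights in all later Hessians. This shortens the proof and makes the projection unnecessary. It remains open whether the term $\tilde O(B_1Kd)$ has the best possible dependence on $d$.

# Appendix

Appendix A discusses related work. Appendices B, C and D.1 contain the complete proof of Theorem 1. Appendix D.2 proves Theorem 2, and Appendix E proves Proposition 1.

## A Extended Related Works

**Logistic bandits.** The bonus and projection of VA-CLogUCB descend from Faury et al. [2]. The threshold that defines settled pairs is known as an algorithmic device. It underlies the warm-up of [4] and the burn-in of [1], and it is the first switching criterion of Sawarni et al. [5], the closest precedent for Lemma 3. Those algorithms explore in order to enforce the threshold, whereas we use it only to classify the observations of an unchanged algorithm.

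Localizing only in the analysis also has precedents for single arms. Bakhtiari et al. [7] do so through the eluder dimension. Lee et al. [6] dispense with the constraints of [2] by introducing worst-case parameters in the proof. Akhavan et al. [8] bound the error of the unconstrained MLE in both Hessian norms and analyze optimism over an inflated ellipsoid. These works do not treat probabilistic triggering. Lemma 2 is the standard self-concordance argument of [13, 2], also used in [1], written symmetrically.

**Likelihood mixtures.** Combining a likelihood mixture with Lipschitz continuity of the loss is the method of Lee et al. [6]. They use a uniform prior on $\Theta$, and suggest priors on all of $\mathbb R^d$ for the regularized MLE. General treatments appear in [14, 15]. Our prior makes the integral a rescaling and yields exactly the radius used in [1]. Testing the martingale on a Hessian ellipsoid follows [2].

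**Combinatorial bandits.** The smoothness conditions come from [10, 11]. The exchange of triggering probabilities for triggered sets comes from [12], and the reduction of TPM to TPVM is remarked on in [1]. The cap $1/K$ in the potential argument is due to Takemura et al. [9].

## B Notations and Preliminaries

We have $\lambda_t\ge2$ and $\kappa\ge4$, and $\lambda_t$, $\sigma_t$ and $V_t$ are nondecreasing in $t$. The sigmoid satisfies $|\ddot\ell|\le\dot\ell\le1/4$. Hence $\log\dot\ell$ is 1-Lipschitz, that is,
$$\dot\ell(a)\le e^{|a-b|}\,\dot\ell(b)\qquad(a,b\in\mathbb R).\tag{5}$$
Assumption 2 gives $V_t\preceq\kappa H_t(\theta^*)$. By Cauchy–Schwarz,
$$|x^\top(\theta-\theta^*)|\le\sqrt\kappa\,N_t(\theta)\,\|x\|_{V_t^{-1}}\qquad(x,\theta\in\mathbb R^d).\tag{6}$$

We use two classical facts from probability.

- *Ville's inequality.* A nonnegative martingale that starts at 1 ever exceeds $1/\delta$ with probability at most $\delta$.
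- *Bernstein's moment bound.* If $Y$ is Bernoulli with mean $\mu$ and variance $v$, then
$$\log\mathbb Ee^{a(Y-\mu)}\le\frac{va^2}{2(1-|a|/3)}\qquad(|a|<3).\tag{7}$$
This follows by expanding the exponential, since $|\mathbb E(Y-\mu)^k|\le v$ and $k!\ge2\cdot3^{k-2}$ for $k\ge2$.

## C Confidence Region and Exploration Bonus

### C.1 Proof of Lemma 1

Let $M_t(\xi)=\exp\big(F_t(\theta^*)-F_t(\theta^*+\xi)\big)$ be the likelihood ratio of $\theta^*+\xi$ to $\theta^*$. By Assumption 3, each observation multiplies it by a factor of conditional mean 1.

Let $\pi$ be the probability density on $\mathbb R^d$ proportional to $e^{-\|\xi\|}$. Then $\int M_t\,\pi$ is a nonnegative martingale that starts at 1. Let $\mathcal E$ be the event that it never exceeds $1/\delta$. Ville's inequality gives $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$, for every $t$ and $\xi$,
$$\frac1\delta\ge\int M_t(\xi+y)\,\pi(\xi+y)\,dy\overset{(a)}\ge M_t(\xi)e^{-\|\xi\|}\int\pi\big((1+tK)y\big)\,dy=\frac{M_t(\xi)e^{-\|\xi\|}}{(1+tK)^d},$$
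where (a) holds because $F_t$ is $tK$-Lipschitz and $\pi(\xi+y)\ge e^{-\|\xi\|}\pi(y)$. Taking logarithms proves (2), since $d\ge1$ and $\log4>4/3$.

For (3), let $Z_t=\sum_{<t}(X_{s,i}-\mu_{s,i})x_{s,i}$, and let $\psi_{s,i}(a)$ be the left side of (7) for the mean $\mu_{s,i}$. The definition of $F_t$ gives
$$\log M_t(\xi)=\xi^\top Z_t-\sum_{<t}\psi_{s,i}(\xi^\top x_{s,i}).$$
Take any $\xi$ with $\|\xi\|_{H_t(\theta^*)}=\frac43\sqrt{\lambda_t}$, and put $b=\|\xi\|$. Then $b\le\frac43$ and $\sum_{<t}v_{s,i}(\xi^\top x_{s,i})^2=\lambda_t(\frac{16}9-b^2)$. Therefore
$$\xi^\top Z_t\overset{(a)}\le\lambda_t+\lambda_t\,\frac{16/9-b^2}{2-2b/3}\overset{(b)}\le2\lambda_t,$$
where (a) uses (2) and (7), and (b) is equivalent to $(b-\frac13)^2+\frac19\ge0$.

Maximizing over $\xi$ gives $\|Z_t\|_{H_t(\theta^*)^{-1}}\le\frac32\sqrt{\lambda_t}$. Finally, $\nabla\mathcal L_t(\theta^*)=\lambda_t\theta^*-Z_t$ and $\|\lambda_t\theta^*\|_{H_t(\theta^*)^{-1}}\le L\sqrt{\lambda_t}$, which proves (3). ∎

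### C.2 Proof of Lemma 2

Let $h=\theta-\theta^*$. By (5), for $z\in[0,1]$ the matrix $H_t(\theta^*+zh)$ dominates both $e^{-z\|h\|}H_t(\theta^*)$ and $e^{-(1-z)\|h\|}H_t(\theta)$. Since $\int_0^1e^{-zb}\,dz\ge1/(1+b)$ for $b\ge0$,
$$\frac{N_t(\theta)^2}{1+\|h\|}\le\int_0^1\|h\|^2_{H_t(\theta^*+zh)}\,dz=h^\top\big(\nabla\mathcal L_t(\theta)-\nabla\mathcal L_t(\theta^*)\big)\le N_t(\theta)\big(\nu_t(\theta)+\nu_t(\theta^*)\big).$$
The last step applies Cauchy–Schwarz to each gradient. This proves the first claim.

On $\mathcal E$ we have $\theta^*\in\mathcal Q_t\subseteq\Theta$. Hence $\nu_t(\theta_t)\le\nu_t(\theta^*)\le\gamma_t$ and $\|\theta_t-\theta^*\|\le2L$, so $N_t(\theta_t)\le2(1+2L)\gamma_t=\sigma_t$. ∎

### C.3 Proof of Lemma 3

Write $h=\theta_t-\theta^*$, and abbreviate $x_{t,i},v_{t,i},u_{t,i}$ by $x,v,u$.

*Optimism.* By Taylor's theorem,
$$|\ell(x^\top\theta_t)-\mu_{t,i}|\le\dot\ell(x^\top\theta_t)\,|x^\top h|+\tfrac18(x^\top h)^2\le\rho_{t,i}.$$
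The second inequality uses $\|h\|_{H_t(\theta_t)}\le\sigma_t$ for the linear term and (6) for the quadratic term. Thus $0\le\bar\mu_{t,i}-\mu_{t,i}\le\min\{1,2\rho_{t,i}\}$.

*Settled pairs stay accurate.* If $(s,j)$ is settled and $s\le t$, then (6) and $V_t\succeq V_s$ give
$$|x_{s,j}^\top h|\le\sqrt\kappa\,\sigma_T\|x_{s,j}\|_{V_s^{-1}}\le1.$$
By (5),
$$v_{s,j}/e\le\dot\ell(x_{s,j}^\top\theta_t)\le e\,v_{s,j}.\tag{8}$$
Dropping the unsettled observations from the Hessian now gives $H_t(\theta_t)\succeq W_t/e$.

*The upper bound.* If $(\kappa\sigma_T^2+K)u\ge1$, there is nothing left to prove. Otherwise $u<1/K$, so the cap in the definition of $u$ is inactive. Then $\kappa\sigma_T^2\|x\|^2_{V_t^{-1}}\le\kappa\sigma_T^2u<1$, so $(t,i)$ is settled and
$$u=v\|x\|^2_{W_t^{-1}}+\|x\|^2_{V_t^{-1}}.$$
Using (8) for $(t,i)$ together with $H_t(\theta_t)\succeq W_t/e$, we obtain
$$2\rho_{t,i}\le2e^{3/2}\sigma_T\,v\|x\|_{W_t^{-1}}+\tfrac14\kappa\sigma_T^2\|x\|^2_{V_t^{-1}}\le9\sigma_T\sqrt{vu}+\kappa\sigma_T^2u.\qquad∎$$

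### C.4 Proof of Lemma 4

For vectors $y_{t,i}$ of norm at most 1, put $A_t=I+\sum_{<t}y_{s,i}y_{s,i}^\top$ and $a_t=\sum_{i\in\tau_t}\|y_{t,i}\|^2_{A_t^{-1}}$. Since $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$, we have $\det A_{t+1}\ge(1+a_t)\det A_t$. Hence
$$\sum_{t=1}^T\min\{1,a_t\}\le2\sum_{t=1}^T\log(1+a_t)\le2\log\det A_{T+1}\le2d\log(1+TK)\le2\lambda_T.$$

Apply this twice: with $y_{t,i}=\sqrt{w_{t,i}}\,x_{t,i}$, for which $A_t\preceq W_t$, and with $y_{t,i}=x_{t,i}$, for which $A_t\preceq V_t$. Call the resulting sequences $a_t$ and $a_t'$. Because $|\tau_t|\le K$,
$$\sum_{i\in\tau_t}u_{t,i}\le\min\{1,a_t+a_t'\}\le\min\{1,a_t\}+\min\{1,a_t'\}.$$
Summing over $t$ completes the proof. ∎

## D Regret Upper Bounds

### D.1 Proof of Theorem 1

Write $p_{t,i}=p_i^{\mu_t,S_t}$. We use (1) only at $\mu=\mu_t$. There Condition 2 implies it with $q=1$ and $B_v=B_1\sqrt K/2$, by Cauchy–Schwarz and $\sum_ip_{t,i}v_{t,i}\le K/4$. It therefore suffices to prove (4).

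Let $U_t=\sum_ip_{t,i}u_{t,i}$. Since $u_{t,i}$ is $\mathcal H_t$-measurable, Lemma 4 gives
$$\mathbb E\sum_tU_t=\mathbb E\sum_t\sum_{i\in\tau_t}u_{t,i}\le4\lambda_T.$$

On $\mathcal E$, Lemmas 2 and 3 let us write $\bar\mu_t-\mu_t=\zeta+\eta$ with $\zeta,\eta\in[0,1]^m$ and
$$\zeta_i\le9\sigma_T\sqrt{v_{t,i}u_{t,i}},\qquad\eta_i\le(\kappa\sigma_T^2+K)u_{t,i}.$$
Consequently,
$$\Delta_t\overset{(a)}\le r(S_t;\bar\mu_t)-r(S_t;\mu_t)\overset{(b)}\le9B_v\sigma_T\sqrt{U_t}+B_1(\kappa\sigma_T^2+K)U_t,$$
where (a) uses $\bar\mu_t\ge\mu_t$, monotonicity and the oracle guarantee, and (b) uses (1) with $p_{t,i}^q\le p_{t,i}$.

Off $\mathcal E$, we still have $|r(S;\bar\mu_t)-r(S;\mu_t)|\le B_1K$ for every $S$, so the oracle guarantee gives $\Delta_t\le2B_1K$. This case contributes at most $2B_1KT\delta=2B_1K$ to the regret.

By Cauchy–Schwarz, $\mathbb E\sum_t\sqrt{U_t}\le\sqrt{4T\lambda_T}$. Altogether,
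$$\mathrm{Reg}(T)\le18B_v\sigma_T\sqrt{T\lambda_T}+4B_1(\kappa\sigma_T^2+K)\lambda_T+2B_1K.$$
Substituting $\sigma_T=c\sqrt{\lambda_T}$ and using $\lambda_T\ge2$ gives (4). ∎

### D.2 Proofs of Lemma 5 and Theorem 2

*Proof of Lemma 5.* Let $b=\|\hat\theta_t-\theta^*\|$. Strong convexity of $\mathcal L_t$ and (2) give
$$\frac{\lambda_t}2b^2\le\mathcal L_t(\theta^*)-\mathcal L_t(\hat\theta_t)\le\lambda_t+b-\frac43+\frac{\lambda_t}2L^2.$$
If $b\ge\frac43$, then $\lambda_t\ge2$ yields $b^2\le L^2+b+\frac23$, and so $(b-\frac12)^2\le(L+1)^2$. Thus $b\le L+\frac32$ in every case. Now apply Lemma 2 with $\nu_t(\hat\theta_t)=0$ and (3). ∎

*Proof of Theorem 2.* (i) For $L\ge1/6$ we have $(L+\frac52)\gamma_t\le(2+4L)\gamma_t=\sigma_t$. So $N_t(\hat\theta_t)\le\sigma_t$ on $\mathcal E$, and this is the only property of the estimate used in Appendix D.1.

(ii) On $\mathcal E$, Lemma 5 gives $\sqrt\kappa\,N_t(\hat\theta_t)\le\beta_t$. By (6),
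$$|\ell(x_{t,i}^\top\hat\theta_t)-\mu_{t,i}|\le\tfrac14\beta_t\|x_{t,i}\|_{V_t^{-1}}.$$
Considering the cases $u_{t,i}=1/K$ and $u_{t,i}<1/K$ separately, we get
$$0\le\bar\mu_{t,i}-\mu_{t,i}\le\min\big\{1,\,2\beta_T\|x_{t,i}\|_{V_t^{-1}}\big\}\le2\beta_T\sqrt{u_{t,i}}+Ku_{t,i}.$$
Arguing as in Appendix D.1 with Condition 2,
$$\mathrm{Reg}(T)\le B_1\,\mathbb E\sum_t\sum_{i\in\tau_t}\big(2\beta_T\sqrt{u_{t,i}}+Ku_{t,i}\big)+2B_1K.$$
The double sum has at most $KT$ terms, so Cauchy–Schwarz and Lemma 4 finish the proof. ∎

## E Regret Lower Bound

*Proof of Proposition 1.* Take $\Theta=\{-1,1\}$ and independent outcomes. There are two actions, one consisting of $K$ arms with feature $+1$ and the other of $K$ arms with feature $-1$. Then $v_{t,i}=\dot\ell(1)>1/6$.

With probability $p=1/(2T)$, independently of everything else, all arms of the chosen action are triggered. Otherwise none is. The reward is the number of triggered successes, so $r(S;\mu)=p\sum_{i\in S}\mu_i$. Assumptions 1–3 and Conditions 1 and 2 hold with $B_1=1$. Condition 3 holds with $B_v=B_1=q=1$, because $pK\le1$ and
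$$p\sum_{i\in S}|\zeta_i|\le\sqrt{\frac{pK}4}\,\sqrt{\sum_{i\in S}\frac{p\,\zeta_i^2}{\mu_i(1-\mu_i)}}.$$

Draw $\theta^*$ uniformly from $\Theta$. For each $t\le T$, with probability at least $1/2$ nothing has been triggered before round $t$. Conditionally on this event, $S_t$ is independent of $\theta^*$, so it is the worse action with probability $1/2$. The worse action loses $pK(\ell(1)-\ell(-1))\ge0.46\,pK$. The regret averaged over $\theta^*$ is therefore at least
$$\frac T4\cdot0.46\,pK\ge\frac K{18}.\qquad∎$$
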